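# A Single-Sender Formula for a Class of Two-Sender Index-Coding Problems with Partially-Participated Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers two-sender unicast index coding (TSUIC) with zero-error, possibly non-linear, codes. A TSUIC problem consists of two private sub-problems and one common sub-problem. Its optimal broadcast rate is a known function of the three sub-problem rates when all interactions between them are fully participated. We associate with every TSUIC problem an explicit single-sender unicast problem with at most twice as many receivers, whose rate is always a lower bound. We prove that the two rates are equal under a separation condition, and that the optimal codelengths for $t$-bit messages then differ by $O(\log t)$ bits. The condition holds if the interactions of just one private sub-problem are fully participated, or if one private sub-problem is acyclic. In both cases, all other side-information is arbitrary. We then show that these two cases cannot be enlarged: we determine exactly which pairs of sub-problems may interact partially, and exactly which pairs of private sub-problems may occur, if equality is always to hold. Finally, we extend the formula, under the same condition, to any number of senders when each message is held by one sender or by all.

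## I. Introduction

In index coding [1], [2], a sender broadcasts over a noiseless channel to several receivers. Each receiver requests one message and already knows some of the others, called its side-information. The aim is to satisfy all requests with as few transmitted bits as possible.

In caching and distributed storage, the messages may be spread over several senders, and each sender can encode only what it holds. It is natural to ask when such a problem can be solved by solving a single-sender problem. This paper answers that question for a class of two-sender problems that contains all those with fully-participated interactions.

### A. Prior works

Multi-sender index coding was introduced by Ong et al. [3]. Thapa et al. [4] gave graph-based codes for two-sender unicast index coding (TSUIC). Liu et al. [5] gave inner and outer bounds for general distributed problems.

Our starting point is the work of Thapa, Ong, Johnson and Li [6]. They split the side-information digraph $D$ into two private sub-digraphs $D_1,D_2$ and a common sub-digraph $D_3$, and classified problems by the interactions between these three. The optimal rate is the sum of the three sub-problem rates if the interactions are acyclic, or if the receivers in $D_3$ know no private message. For the other cases they assumed that all interactions are fully participated, and obtained exact rates in most cases and bounds in the rest. They listed cyclic partially-participated interactions as an open problem.

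Arunachala, Aggarwal and Rajan completed the fully-participated case, for the asymptotic rate [7] and for linear codes [8]. For the remaining partially-participated cases, the exact structural results known to us concern linear codes. Arunachala and Rajan [9] treated certain joint extensions. Kim and No [10] gave a rank characterization. They also observed that the linear problem reduces to a single-sender one when each receiver's request and side-information are held by one sender.

Effros et al. [11] reduced the feasibility of any network code, at a given block length and given link capacities, to that of an index code. This applies to TSUIC once both sub-codeword lengths are fixed, but it does not give an identity between optimal broadcast rates. For a single sender, rates add over disjoint unions [12], and the capacity region decomposes over generalized lexicographic products [13].

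### B. This work and its contributions

We keep the interactions inside a single-sender problem, the *twin digraph* $D^*$, so they need not be uniform. The contributions are as follows.

1. **A single-sender lower bound for every TSUIC problem (Theorem 1).** The rate of $D^*$ is at least as large as both general lower bounds of [6], and can be strictly larger.
2. **The optimal broadcast rate of separated problems (Theorem 2).** Under the separation condition of Definition 3, the two-sender rate equals the rate of $D^*$. It suffices that $D_1$ be acyclic, or that the interactions involving $D_1$ be fully participated. The asymptotic fully-participated formulas of [6], [7] follow as special cases.
3. **The limits of the formula (Theorem 3).** The formula fails for some problems. We prove two if-and-only-if statements showing that the two sufficient conditions above are sharp.
4. **A generalization to multiple senders (Theorem 4).** The formula holds for separated problems in which every message is held by one sender or by all.

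Several tools are borrowed. Confusion graphs are used as in [2], [14], and covering by random translates as in [15]. Concatenating codes of sub-problems follows [13], [16], and Lemma 3 is a one-shot relative of the random-coding converse in [13]. Giving each requester of a message its own copy is a known way to obtain a unicast problem; see [17] for one such construction. The conditional independence used in Appendix C also underlies the outer bounds of [5].

## II. Problem Definitions and Graphical Representation

### A. Problem setup

Let $V=\{1,\dots,N\}$. Receiver $v$ requests $x_v\in\{0,1\}^t$. It knows $x_u$ for each $u$ in its out-neighborhood $N^+(v)\subseteq V\setminus\{v\}$ in the side-information digraph $D$. For $U\subseteq V$, we write $x_U=(x_u)_{u\in U}$, and $D[U]$ for the induced sub-digraph. Two opposite arcs count as a directed cycle. Logarithms are to base two.

There are $K$ senders, and $V$ is partitioned into *classes* $V_1,\dots,V_K,V_c$. Sender $S_i$ holds its *private* messages $x_{V_i}$ and the *common* messages $x_{V_c}$. We write $D_i=D[V_i]$. TSUIC is the case $K=2$, where we also write $V_3=V_c$. The definitions and lemmas below are for any $K$.

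In an index code, each $S_i$ broadcasts a fixed-length binary function of $(x_{V_i},x_{V_c})$. For every message tuple, each receiver must recover its request from the broadcasts and its side-information.

As in [6], $(D,G_o)$ denotes the problem together with its sender constraint. Let $\ell_t(D,G_o)$ be the least total codelength in bits, and put

$$\beta_t(D,G_o)=\frac{\ell_t(D,G_o)}{t},\qquad \beta(D,G_o)=\lim_{t\to\infty}\beta_t(D,G_o).$$

The limit exists by subadditivity. For a single sender holding all messages, we write $\ell_t(D)$, $\beta_t(D)$ and $\beta(D)$.

### B. Representation by a single-sender problem

For a private vertex $v\in V_i$, let

$$T(v)=V_c\cup\bigl(N^+(v)\cap V_i\bigr).$$

**Definition 1 (Twin digraph).** For each private vertex $v$, introduce a new vertex $v'$, its *twin*. For $U\subseteq V$, let $\widehat U$ consist of $U$ and the twins of its private vertices. The digraph $D^*$ has vertex set $\widehat V$ and the following out-neighborhoods:

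- $\widehat{N^+(v)}$ for a common vertex $v$;
- $\widehat{N^+(v)}\cup\{v'\}$ for a private vertex $v$;
- $\widehat{T(v)}\cup\{v\}$ for a twin $v'$.

We regard $D^*$ as an ordinary single-sender unicast problem. It has at most $2N$ receivers.

## III. A Classification of TSUIC Problems and the Main Results

### A. Blocks and their interactions

The interaction from $D_i$ to $D_j$ is *fully participated* if the arcs from $V_i$ to $V_j$ are either all present or all absent. Otherwise it is *partially participated*. We apply this idea to smaller sets of vertices.

**Definition 2 (Block partition).** A *block* is a non-empty subset $B$ of one class with two properties:

- every receiver outside $B$ knows all or none of $x_B$;
- all receivers in $B$ have the same out-neighbors outside $B$, forming a set denoted $N^+(B)$.

A *block partition* is a partition of $V$ into blocks. Its *interaction digraph* $H$ has the blocks as vertices, each labeled by its class, and has an arc $B\to C$ when $C\subseteq N^+(B)$.

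Each $N^+(B)$ is a union of blocks. For a private block $B\subseteq V_i$, so is

$$T(B)=V_c\cup\bigl(N^+(B)\cap V_i\bigr).$$

The singletons always form a block partition. If all interactions are fully participated, the non-empty classes form one too.

**Definition 3 (Separated problem).** Let $H_i$ be the sub-digraph of $H$ induced by the blocks in $V_i$. A private block $B\subseteq V_i$ is *loose* if it lies on, or has a directed path in $H_i$ to, a directed cycle of $H_i$. Otherwise it is *tied*.

The partition is *separated* if, for every block $B$, the loose blocks among $B$ and its out-neighbors in $H$ all lie in one class. A problem is separated if it has a separated block partition.

For two senders, a partition is separated whenever $H_1$ or $H_2$ is acyclic.

### B. Main results

The main result is that $\beta(D,G_o)=\beta(D^*)$ for every separated problem. Table I lists its consequences, in which the two senders may be interchanged. Here $\tau_i$ is the least number of vertices whose deletion makes $D_i$ acyclic.

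**Table I. Summary of the results for TSUIC.**

| Hypothesis | Result |
|---|---|
| The interactions to and from $D_1$ are fully participated | $\beta(D,G_o)=\beta(D^*)$ |
| $D_1$ is acyclic | $\beta(D,G_o)=\beta(D^*)$ |
| The problem is separated, with no arc between $V_1$ and $V_2$ | $\beta(D,G_o)=\beta(D)$ |
| All interactions are fully participated, and no class is empty | Closed form for $\ell_t(D,G_o)$ within $6\log(Nt)+12$ bits |
| None | $\beta(D^*)\le\beta(D,G_o)\le\beta(D^*)+\min\{\tau_1,\tau_2\}$ |

## IV. Confusion Graphs and Their Independent Sets

### A. Confusion graphs

For a set $J$ of tuples, write $U\Rightarrow W$ *on* $J$ if any two tuples of $J$ that agree on the coordinates $U$ also agree on $W$.

The confusion graph $\Gamma_t(D)$ has the message tuples as vertices. Two tuples are adjacent if, for some $v$, they agree on $N^+(v)$ and differ at $v$. Thus a set is independent exactly when $N^+(v)\Rightarrow v$ on it for all $v$.

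The tuples that share a codeword form an independent set, called a *fiber*. A code of length $\ell$ has a fiber containing at least a fraction $2^{-\ell}$ of all tuples. The following standard covering argument goes in the other direction.

**Lemma 1.** Let $n\ge1$ and $0\le k\le n$. Consider a non-empty family of at most $2^{n-k}$ subsets of $\{0,1\}^k$, each of size at least $\sigma>0$. There is a list of shifts such that, for every set $A$ in the family and every $z\in\{0,1\}^k$, some listed shift $s$ has $z\oplus s\in A$. The list can be indexed with at most $k-\log\sigma+\log n+1$ bits.

*Proof.* Draw $\lceil n2^k/\sigma\rceil$ independent uniform shifts. Each of the at most $2^n$ pairs $(A,z)$ is missed with probability at most $e^{-n}$, so some list misses none. The bound on the index follows from $\lceil\log\lceil y\rceil\rceil\le\log y+1$ for $y\ge1$. ∎

For a block $B$, let $\alpha_B$ be the independence number of $\Gamma_t(D[B])$, and put

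$$\rho_B=\frac{2^{|B|t}}{\alpha_B},\qquad a_B(t)=2^{\ell_t(D[B])}.$$

Then

$$\rho_B\le a_B(t)\le 2Nt\,\rho_B. \tag{1}$$

The first inequality follows by taking a largest fiber. For the second, apply Lemma 1 with $n=k=|B|t$ to a largest independent set. Announcing a shift that moves $x_B$ into this set is an index code for $D[B]$.

### B. Admissible sets and rectangular sets

Fix a block partition with $m$ blocks. We now use tuples $z=(z_B)$ with one coordinate per block, and identify a union of blocks with the corresponding set of coordinates.

**Definition 4 (Admissible set).** Let $\mathbf a=(a_B)$ be positive integers. A set $J\subseteq\prod_B\{1,\dots,a_B\}$ is *admissible* if, on $J$,

$$N^+(B)\Rightarrow B\ \text{ for every block } B,\qquad T(B)\Rightarrow B\ \text{ for every private block } B.$$

Let $A_H(\mathbf a)$ be the largest size of an admissible set, and put

$$\lambda_H(\mathbf a)=\sum_B\log a_B-\log A_H(\mathbf a).$$

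The function $\lambda_H$ depends only on the labeled digraph $H$.

**Definition 5 (Rectangular set).** Write a tuple as $(w,z_1,\dots,z_K)$, where $w$ is its common part and $z_i$ is its part in $V_i$. A set is *rectangular* if it has the form

$$\{(w,z_1,\dots,z_K): w\in C,\ z_i\in A_i(w)\text{ for all } i\}$$

with non-empty sets $A_i(w)$.

Every fiber of a multi-sender code is rectangular, because $S_i$ encodes only $(x_{V_c},x_{V_i})$.

### C. A few lemmas

**Lemma 2.** $|\lambda_H(\mathbf a)-\lambda_H(\tilde{\mathbf a})|\le\sum_B|\log a_B-\log\tilde a_B|$.

*Proof.* It suffices to change one coordinate, with $a_B\le\tilde a_B$. Clearly $A_H(\mathbf a)\le A_H(\tilde{\mathbf a})$. Subsets of admissible sets are admissible, so keeping the $a_B$ most frequent symbols in coordinate $B$ gives $A_H(\mathbf a)\ge(a_B/\tilde a_B)A_H(\tilde{\mathbf a})$. ∎

The next three lemmas turn a single-sender code for $D^*$ into a multi-sender code for $D$. The first contracts each block, together with its twins, to a single coordinate. Write $\mathbf a(t)=(a_B(t))$.

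**Lemma 3.** Suppose that $\Gamma_t(D^*)$ has an independent set containing at least a fraction $2^{-\ell}$ of its vertices. Then

$$\lambda_H(\mathbf a(t))\le\ell+m\bigl(\log(Nt)+4\bigr).$$

*Proof.* See Appendix A. ∎

**Lemma 4.** Suppose that the partition is separated. Then every non-empty admissible set $J$ is contained in a rectangular set $R$, over the same alphabets, on which $N^+(B)\Rightarrow B$ for every block $B$.

*Proof.* We first show that

$$V_c\Rightarrow B\ \text{ on } J\quad\text{for every tied block } B. \tag{2}$$

For tied $B\subseteq V_i$, use induction on the length of a longest directed path from $B$ in $H_i$. The out-neighbors of $B$ in $H_i$ are tied and have shorter longest paths. Hence $V_c\Rightarrow T(B)$, and admissibility gives $T(B)\Rightarrow B$.

Let $C$ be the set of common parts of the tuples in $J$. Let $A_i(w)$ be the set of $V_i$-parts of those tuples in $J$ whose common part is $w$. These define a rectangular set $R\supseteq J$.

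Fix a block $B$. By separation, there is an $i$ such that all loose blocks in $B\cup N^+(B)$ lie in $V_i$. Given $z\in R$, choose $y\in J$ that agrees with $z$ on $V_c\cup V_i$.

Any block $E$ of $B\cup N^+(B)$ outside $V_c\cup V_i$ is tied, and lies in some $V_j$. Some $\tilde y\in J$ agrees with $z$ on $V_c\cup V_j$. Since $y$ and $\tilde y$ have the same common part, (2) gives $y_E=\tilde y_E=z_E$.

Thus $y$ agrees with $z$ on all of $B\cup N^+(B)$. So $R$ and $J$ have the same projection onto these coordinates, and $N^+(B)\Rightarrow B$ passes from $J$ to $R$. ∎

**Lemma 5.** Let $R\subseteq\prod_B\{1,\dots,a_B(t)\}$ be a non-empty rectangular set on which $N^+(B)\Rightarrow B$ for every block $B$. Then

$$\ell_t(D,G_o)\le\sum_B\log a_B(t)-\log|R|+m\bigl(2\log(Nt)+3\bigr).$$

*Proof.* See Appendix B. ∎

## V. The Optimal Broadcast Rate for TSUIC

### A. A lower bound

**Lemma 6.** Suppose that a single-sender code for $D$ also allows each private message $x_v$ to be decoded from the codeword and $x_{T(v)}$. Then $D^*$ has a code of the same length.

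*Proof.* Given messages $y$ for $D^*$, put $x_v=y_v\oplus y_{v'}$ for private $v$ and $x_v=y_v$ for common $v$, and encode $x$. Receiver $v$ can compute $x_{N^+(v)}$, and a twin $v'$ can compute $x_{T(v)}$. Each therefore decodes $x_v$. For private $v$, each of $v,v'$ knows the other's message, and so recovers its own. ∎

**Theorem 1.** For every TSUIC problem and every $t$, we have $\ell_t(D^*)\le\ell_t(D,G_o)$. Moreover,

$$\max\{\beta(D),\ \beta(D_1)+\beta(D_2)\}\le\beta(D^*)\le\beta(D,G_o).$$

*Proof.* Take a code for $(D,G_o)$ and a private vertex $v\in V_i$. Let $\tilde x$ be obtained from $x$ by setting all private messages outside $V_i$ to zero.

Sender $S_i$ has the same output on $\tilde x$ as on $x$. The output of any other sender on $\tilde x$ is a function of $x_{V_c}$. Also, $\tilde x_{N^+(v)}$ is a function of $x_{T(v)}$. So from the codeword and $x_{T(v)}$ one can run the decoder of $v$ on $\tilde x$, obtaining $\tilde x_v=x_v$. Lemma 6 gives $\ell_t(D^*)\le\ell_t(D,G_o)$.

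In $D^*$, the set $V$ induces $D$, and the twins induce the disjoint union of the private sub-digraphs. Passing to an induced sub-digraph cannot increase $\beta$, and $\beta$ is additive over disjoint unions [12], [13]. This gives the remaining inequality. ∎

**Example 1.** Write a problem as a list of pairs $(v\,|\,N^+(v))$. Consider $(1|3),(2|4),(3|1),(4|2),(5|2)$, with $V_1=\{1,2\}$, $V_2=\{3\}$ and $V_3=\{4,5\}$. Its interactions are cyclic and partially participated.

Both $\beta(D)$ and $\beta(D_1)+\beta(D_2)$ equal $3$. The set $\{1',3',4,5\}$ induces an acyclic sub-digraph of $D^*$, so $\beta(D^*)\ge4$ by the acyclic-subgraph bound [2]. The two-sender code $(x_1,\,x_2\oplus x_4,\,x_5;\ x_3)$ attains this bound.

### B. Optimal broadcast rates for separated problems

**Theorem 2.** Suppose that a TSUIC problem has a separated block partition with $m$ blocks and interaction digraph $H$. Then, for every $t\ge1$,

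$$\ell_t(D^*)\le\ell_t(D,G_o)\le\ell_t(D^*)+m\bigl(3\log(Nt)+7\bigr), \tag{3}$$

$$\bigl|\ell_t(D,G_o)-\lambda_H(\mathbf a(t))\bigr|\le m\bigl(2\log(Nt)+4\bigr). \tag{4}$$

Consequently,

$$\beta(D,G_o)=\beta(D^*),$$

and this rate depends only on the labeled digraph $H$ and the block rates $\beta(D[B])$.

*Proof.* Lemma 3, applied to a largest fiber of an optimal code for $D^*$, gives

$$\lambda_H(\mathbf a(t))\le\ell_t(D^*)+m\bigl(\log(Nt)+4\bigr).$$

Apply Lemma 4 to a largest admissible set for $\mathbf a(t)$, and then apply Lemma 5. This gives

$$\ell_t(D,G_o)\le\lambda_H(\mathbf a(t))+m\bigl(2\log(Nt)+3\bigr).$$

Together with Theorem 1, these prove (3) and (4). Dividing (3) by $t$ and letting $t\to\infty$ gives $\beta(D,G_o)=\beta(D^*)$.

Now suppose that a second problem has the same labeled $H$ and the same block rates. For each $B$, the two values of $\log a_B(t)$ differ by $o(t)$. By Lemma 2 and (4), so do the two optimal codelengths. ∎

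**Corollary 1.** The identity $\beta(D,G_o)=\beta(D^*)$ holds in each of the following cases, with no further assumption.

1. $V_1$ is a block. This is so whenever $V_1\neq\emptyset$ and all interactions to and from $D_1$ are fully participated. The rate then depends on the arcs inside $V_1$ only through $\beta(D_1)$.
2. Every strongly connected component of $D_1$ is a block. This is so whenever $D_1$ is acyclic or empty.

*Proof.* Take $V_1$, or its strongly connected components, as blocks, and all other vertices as singletons. Then $H_1$ is acyclic, and Theorem 2 applies. ∎

**Corollary 2.** If a separated TSUIC problem has no arc between $V_1$ and $V_2$, then $\beta(D,G_o)=\beta(D)$. In particular, this holds if each receiver's request and side-information are all held by one sender.

*Proof.* Here $N^+(v)\subseteq T(v)$ for every private $v$, so Lemma 6 gives $\beta(D^*)\le\beta(D)$. Now apply Theorems 1 and 2. In the particular case, no set $\{v\}\cup N^+(v)$ meets both $V_1$ and $V_2$. So there is no arc between these classes, and the singleton partition is separated. ∎

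The particular case is the non-linear counterpart of the observation of Kim and No [10, Prop. 1].

### C. Fully-participated interactions as a special case

Suppose that $V_1,V_2,V_3$ are non-empty and all interactions are fully participated. Take these classes as the blocks $1,2,3$, and put $b_i=\ell_t(D_i)$. Define $\gamma$ by the first of the following cases that applies:

- (a) $\gamma=b_1+b_2$ if $1\rightleftarrows3$ and $2\rightleftarrows3$ in $H$;
- (b) $\gamma=b_i$ if $i\rightleftarrows3$ for exactly one $i\in\{1,2\}$;
- (c) $\gamma=\min\{b_1,b_2\}$ if a directed cycle of $H$ is reachable from $3$;
- (d) $\gamma=0$ otherwise.

**Corollary 3.** For these problems and every $t$,

$$\bigl|\ell_t(D,G_o)-\bigl(b_1+b_2+\max\{0,b_3-\gamma\}\bigr)\bigr|\le6\log(Nt)+12.$$

*Proof.* By (4), it suffices to show that $A_H(\mathbf a(t))=2^{\min\{b_3,\gamma\}}$. On an admissible set $J$, the coordinate $z_3$ determines the tuple, so $|J|\le2^{b_3}$. We check that $|J|\le2^\gamma$, writing $\{i,j\}=\{1,2\}$.

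- (a) The pair $(z_1,z_2)$ determines $z_3$.
- (b) If $3\not\to j$, then $z_i$ determines $z_3$. If $3\to j$, then $j\not\to3$, so $z_i$ determines $z_j$ and hence $z_3$.
- (c) There is a path $3\to i\to j$ in which $j$ has an out-neighbor, and $i\not\to3$. So $z_j$ determines $z_i$. As in (b), $z_i$ determines $z_3$. Thus each of $z_1,z_2$ determines the tuple.
- (d) By induction from the sinks, $z_3$ is constant.

For equality, let $z_3$ range over all strings of $\min\{b_3,\gamma\}$ bits. In (a), split these bits between $z_1$ and $z_2$. In (b), take $z_i=z_3$ and $z_j$ constant. In (c), take $z_1=z_2=z_3$, which is admissible because every block has an out-neighbor. In (d), take a single tuple. ∎

Letting $t\to\infty$ recovers the asymptotic fully-participated formulas of [6], [7].

### D. Arbitrary interactions: an upper bound and the limits of the formula

**Corollary 4.** Every TSUIC problem satisfies

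$$\beta(D^*)\le\beta(D,G_o)\le\beta(D^*)+\min\{\tau_1,\tau_2\}.$$

*Proof.* Let $F\subseteq V_i$ be a set of $\tau_i$ vertices whose deletion makes $D_i$ acyclic, and send $x_F$ uncoded. By Corollary 1, the problem on $V\setminus F$ has rate $\beta((D-F)^*)$. This is at most $\beta(D^*)$, since $(D-F)^*$ is an induced sub-digraph of $D^*$. ∎

The lower bound is not always attained. The next theorem shows that the conditions of Corollary 1 are sharp in two senses.

**Theorem 3.**

1. Let $\Pi$ be a set of two-element subsets of $\{1,2,3\}$. Consider the TSUIC problems in which a partially-participated interaction between $D_i$ and $D_j$ occurs only if $\{i,j\}\in\Pi$. The identity $\beta(D,G_o)=\beta(D^*)$ holds for all of them if and only if $\Pi\subseteq\{\{1,3\}\}$ or $\Pi\subseteq\{\{2,3\}\}$.
2. Let $E_1,E_2$ be digraphs. The identity holds for all TSUIC problems with $D_1=E_1$ and $D_2=E_2$ if and only if $E_1$ or $E_2$ is acyclic.

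*Proof.* Sufficiency in both parts is Corollary 1. For necessity, see Appendix C. ∎

## VI. Generalizing the Results to Multiple Senders

Consider $K$ senders, with every message held by one sender or by all. For this model, [6] determined the asymptotic rate when the receivers of common messages know no private message. The following result allows such side-information.

**Theorem 4.** In this model,

$$\max\Bigl\{\beta(D),\ \sum_{i=1}^K\beta(D_i)\Bigr\}\le\beta(D^*)\le\beta(D,G_o),$$

and all conclusions of Theorem 2 hold for every separated block partition. In particular:

1. $\beta(D,G_o)=\beta(D^*)$ if, for all but at most one $i\in\{1,\dots,K\}$, either $D_i$ is acyclic or $V_i$ is a block.
2. If all interactions between the $K+1$ classes are fully participated, then $\beta(D,G_o)$ depends only on their labeled interaction digraph and their single-sender rates.

*Proof.* Lemmas 1–6 are proved for any $K$, and the proofs of Theorems 1 and 2 do not use $K=2$.

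For part 1, keep each $V_i$ that is a block, and split all remaining vertices into singletons. At most one $H_i$ has a cycle, so the partition is separated. For part 2, take the non-empty classes as blocks; then no block is loose. ∎

## VII. Discussions

- *A small probability of error does not lower the rate of a separated TSUIC problem.* Suppose that a code of length $\ell$ fails on a fraction $\epsilon<1/3$ of the message tuples. In the proof of Theorem 1, replace each of the two all-zero substitutes by a constant whose conditional failure probability is at most $\epsilon$. The resulting code for $D^*$ fails on at most a fraction $3\epsilon$ of the tuples. Correctly decoded tuples that share a codeword form an independent set, so some independent set has density at least $(1-3\epsilon)2^{-\ell}$. Lemmas 3–5 then give
$$\ell_t(D,G_o)\le\ell-\log(1-3\epsilon)+m\bigl(3\log(Nt)+7\bigr).$$

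- *The twin digraph detects critical arcs.* If $D_1$ is acyclic, it stays acyclic when an arc of $D$ is deleted. So deleting an arc raises the two-sender rate exactly when it raises the rate of the twin digraph. For $(1|2),(2|1),(3|1)$ with $V_i=\{i\}$, the arc $(3,1)$ is critical [6], although it lies on no cycle of $D$. In $D^*$, this arc creates the cycle $3\rightleftarrows1'$.

## VIII. Concluding Remarks and Open Problems

We expressed the optimal broadcast rate of every separated TSUIC problem as the rate of one explicit single-sender unicast problem. This settles the partially-participated problem of [6], in terms of single-sender rates, whenever one private sub-problem is acyclic or has only fully-participated interactions. It does not settle that problem in general. The following questions remain.

- **Problems that are not separated.** Theorem 3 shows that $\beta(D^*)$ can be too small. Is there another explicit single-sender problem that gives the rate for a larger class?
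- **Finite message lengths.** Is the growth in $t$ of the error term in (3) necessary?
- **General message placements.** Our code relies on every sender holding every shared message. Which other placements admit a similar formula?

## Appendix A. Proof of Lemma 3

Let $I$ be the given independent set. For each block $B$, let $\Omega_B$ be the set of all message tuples indexed by $\widehat B$. The sets $\widehat B$ partition $\widehat V$, so

$$|I|\ge2^{-\ell}\prod_B|\Omega_B|.$$

*1) Each context leaves a short list.* Fix the values on $\widehat{N^+(B)}$. We claim that the tuples $y\in I$ with these values have at most $|\Omega_B|/\rho_B$ distinct restrictions $y_{\widehat B}$.

If $B$ is common, these restrictions form an independent set of $\Gamma_t(D[B])$. Their number is at most $\alpha_B=|\Omega_B|/\rho_B$.

If $B$ is private, also fix the values on the twins of $B$, in one of $2^{|B|t}$ ways. The only unfixed out-neighbors in $D^*$ of a vertex $v\in B$ are then those in $N^+(v)\cap B$. So the possible $y_B$ again form an independent set of $\Gamma_t(D[B])$. The total number is at most $2^{|B|t}\alpha_B=|\Omega_B|/\rho_B$.

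For private $B$, the same bound holds if we fix the values on $\widehat{T(B)}$ instead. In that case, also fix $y_B$ and apply the argument to the twins, which induce a copy of $D[B]$.

For $y\in I$, let $\Lambda_B(y)$ be the set of restrictions $\tilde y_{\widehat B}$ of all $\tilde y\in I$ that agree with $y$ on $\widehat{N^+(B)}$ or, if $B$ is private, on $\widehat{T(B)}$. Then

$$y_{\widehat B}\in\Lambda_B(y),\qquad|\Lambda_B(y)|\le\frac{2|\Omega_B|}{\rho_B}.$$

*2) Random sampling isolates one entry of each list.* Put $k_B=\lceil\rho_B/4\rceil$. For each $B$, draw $\omega_{B,1},\dots,\omega_{B,k_B}$ uniformly from $\Omega_B$, all independently.

Say that $y\in I$ *survives at* $B$ if exactly one index $j$ has $\omega_{B,j}\in\Lambda_B(y)$, and this index has $\omega_{B,j}=y_{\widehat B}$. Since $k_B-1<\rho_B/4$, the probability of this event is

$$\frac{k_B}{|\Omega_B|}\Bigl(1-\frac{|\Lambda_B(y)|}{|\Omega_B|}\Bigr)^{k_B-1}\ge\frac{k_B}{|\Omega_B|}\Bigl(1-\frac{2(k_B-1)}{\rho_B}\Bigr)\ge\frac{k_B}{2|\Omega_B|}.$$

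For a fixed $y$, these events are independent over the blocks. So, for some choice of samples, at least $2^{-\ell-m}\prod_Bk_B$ tuples survive at every block. Fix such a choice.

*3) The survivors give an admissible set.* Map each survivor $y$ to the tuple $z$ of its unique indices. The map is injective, because $y_{\widehat B}=\omega_{B,z_B}$. Let $J$ be its image.

Suppose that $z,\tilde z\in J$, coming from $y,\tilde y$, agree on $N^+(B)$. Then $y$ and $\tilde y$ agree on $\widehat{N^+(B)}$, so

$$\omega_{B,\tilde z_B}=\tilde y_{\widehat B}\in\Lambda_B(y).$$

Uniqueness of the index gives $\tilde z_B=z_B$. The same argument applies to $T(B)$ for private $B$. Hence $J$ is admissible, and

$$\lambda_H\bigl((k_B)\bigr)\le\ell+m.$$

By (1), $1\le a_B(t)/k_B\le8Nt$. Lemma 2 now gives $\lambda_H(\mathbf a(t))\le\ell+m+m\log(8Nt)$, as claimed. ∎

## Appendix B. Proof of Lemma 5

Identify the alphabet of block $B$ with $\{0,1\}^{\ell_t(D[B])}$. Let $n_c$ and $n_i$ be the total numbers of bits in the common blocks and in the blocks of $V_i$. Put $n=n_c+\sum_in_i$, so that $1\le n\le Nt$. We ignore empty private classes, and let $K'$ be the number of non-empty ones.

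*1) Making the sections nearly equal.* Write $R$ as in Definition 5. Classify each $w\in C$ by the integers $\lfloor\log|A_i(w)|\rfloor$, each of which takes at most $n+1\le2n$ values.

Some class $C'$, with integers $(e_i)$, accounts for at least $|R|/(2n)^{K'}$ tuples. For $w\in C'$ we have $2^{e_i}\le|A_i(w)|<2^{e_i+1}$. Therefore

$$\log|C'|+\sum_ie_i\ge\log|R|-K'(\log n+2). \tag{5}$$

*2) Encoding.* Apply Lemma 1 to the single set $C'$ to obtain a list of common shifts. For each $i$, apply it to the family $\{A_i(w):w\in C'\}$, which has at most $2^{n_c}\le2^{n-n_i}$ members, to obtain a list of shifts for $S_i$.

Encode each $x_B$ by a fixed optimal single-sender code for $D[B]$. Write the tuple of resulting codewords as $z=(w,z_1,\dots,z_K)$. Sender $S_i$ can compute $w$ and $z_i$. The senders proceed as follows.

- Every sender finds the first listed shift $s_c$ with $w\oplus s_c\in C'$, and $S_1$ broadcasts its index.
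- Each $S_i$ broadcasts the index of the first listed shift $s_i$ with $z_i\oplus s_i\in A_i(w\oplus s_c)$.

No sender needs another sender's output. If $V_c$ is empty, the first step is omitted.

*3) Decoding.* All receivers learn $s=(s_c,s_1,\dots,s_K)$, and $z\oplus s\in R$. A receiver $v\in B$ knows $x_{N^+(B)}$, so it can compute $z\oplus s$ on $N^+(B)$. Since $N^+(B)\Rightarrow B$ on $R$, it obtains the codeword of block $B$. It then decodes $x_v$ using its side-information inside $B$.

*4) Codelength.* By Lemma 1, the common index takes at most $n_c-\log|C'|+\log n+1$ bits. The private index of $S_i$ takes at most $n_i-e_i+\log n+1$ bits.

By (5), the total exceeds $n-\log|R|$ by at most $2\log n+3$ bits per non-empty class. There are at most $m$ non-empty classes, and $n=\sum_B\log a_B(t)\le Nt$. ∎

## Appendix C. Proof of Necessity in Theorem 3

We give two constructions, writing $\mathbb H$ for entropy and $\mathbb I$ for mutual information. Both use the following fact: if a tuple is uniform on a rectangular set, its two private parts are independent given its common part.

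### A. Partial participation only between $D_1$ and $D_2$

Let $V_1=\{u_1,u_2,u_3\}$, $V_2=\{p_1,p_2,p_3\}$ and $V_3=\{c_1,c_2\}$. With indices of private vertices taken modulo three, let

$$N^+(u_i)=\{u_{i+1},p_i\},\qquad N^+(p_i)=\{p_{i+1},u_i\},\qquad N^+(c_1)=N^+(c_2)=V_1.$$

We use the same letter for a vertex and its message.

*The twin digraph.* Consider the single-sender code

$$u_1\oplus p_1,\quad u_2\oplus p_2,\quad u_3\oplus p_3,\quad c_1\oplus u_1\oplus u_2,\quad c_2\oplus u_2\oplus u_3.$$

Every receiver of $D$ can decode. Moreover, the codeword, both common messages and any one private message determine all messages. Lemma 6 gives $\beta(D^*)\le5$.

*Two senders.* Take a two-sender code of length $\ell$. Let $(X_1,X_2,X_3)$ be uniform on a largest fiber, with entropy $h\ge8t-\ell$. Put $\eta_1=\mathbb H(X_1|X_2)$ and $\eta_2=\mathbb H(X_2|X_1)$. Conditional independence gives

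$$h=\mathbb H(X_3)+\mathbb H(X_1|X_2,X_3)+\mathbb H(X_2|X_1,X_3)\le2t+\eta_1+\eta_2.$$

Given $X_2$, each $u_{i+1}$ determines $u_i$. Hence $\mathbb H(u_i|X_2)=\eta_1$ for every $i$. Since $(p_{i+1},u_i)$ determines $p_i$,

$$\mathbb H(p_i|p_{i+1})=\mathbb I(p_i;u_i|p_{i+1})\le\mathbb I(X_2;u_i)\le t-\eta_1.$$

As $X_1$ determines $X_3$, it follows that

$$h=\mathbb H(X_2)+\eta_1\le t+2(t-\eta_1)+\eta_1=3t-\eta_1.$$

Interchanging the $u_i$ and the $p_i$ in this bound on $h=\mathbb H(X_1,X_2)$ gives $h\le3t-\eta_2$. Adding the three bounds gives $3h\le8t$. Hence

$$\beta(D,G_o)\ge\tfrac{16}{3}>5\ge\beta(D^*).$$

### B. Any two private sub-digraphs with cycles

Suppose that $E_1$ and $E_2$ both have directed cycles. Let $Z_i$ be the vertex set of a shortest cycle of $E_i$; it induces exactly that cycle. Put $n=|Z_1|+|Z_2|$. Let $Y$ be the set of the other private vertices, and $k=|Y|$. Choose a spanning tree $\Theta$ of the complete bipartite graph between $Z_1$ and $Z_2$.

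Construct $D$ from $D_1=E_1$ and $D_2=E_2$ as follows.

- For each edge $e=\{u,p\}$ of $\Theta$, add a common vertex $c_e$ with $N^+(c_e)=\{u,p\}$.
- For each $y\in Y$, add a common vertex $c_y$ with $N^+(c_y)=\{y\}$.
- Give every private receiver all common messages.

Then $N=2n-1+2k$, and there is no arc between $V_1$ and $V_2$.

*The twin digraph.* Broadcast $x_{c_e}\oplus x_u\oplus x_p$ for each edge $e=\{u,p\}$, and $x_{c_y}\oplus x_y$ for each $y\in Y$. The common receivers decode directly.

The codeword and the common messages reveal $x_Y$. Since $\Theta$ is connected, they also reveal the sum of any two messages of $Z_1\cup Z_2$. A receiver on a cycle knows its successor's message, so it decodes too. As $T(v)=N^+(v)$ for every private $v$, Lemma 6 gives

$$\beta(D^*)\le n-1+k.$$

*Two senders.* Take a two-sender code of length $\ell$, and restrict a largest fiber to its most frequent value of $x_Y$. The resulting set is rectangular, and all $x_y$ and $x_{c_y}$ are constant on it. Let $X$ be uniform on this set, with entropy

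$$h\ge(N-k)t-\ell.$$

Put $X_i=X_{Z_i}$, $W=(X_{c_e})_{e\in\Theta}$ and $h_i=\mathbb H(X_i|W)$. The tuple $W$ is a function of $(X_1,X_2)$, so

$$h=\mathbb H(X_1,X_2)=\mathbb H(W)+h_1+h_2\le(n-1)t+h_1+h_2. \tag{6}$$

Fix $u\in Z_1$. Given $W$, each message on $Z_1$ is determined by its successor's message. So $(X_u,W)$ determines $X_1$, and conditional independence gives $\mathbb H(X_u|W,X_2)=h_1$.

Let $Q$ consist of the $n-1$ messages of $Z_1\cup Z_2$ other than $X_u$. Let $W_u$ be the part of $W$ indexed by the edges at $u$. The rest of $W$ is a function of $Q$, so $(Q,W_u)$ determines $X_u$. Also, $W_u$ is a function of $(X_u,X_2)$. Therefore

$$\mathbb H(X_u|Q)\le\mathbb H(W_u|Q)\le\mathbb H(W_u|X_2)=\mathbb H(X_u|X_2)-\mathbb H(X_u|W_u,X_2)\le t-h_1.$$

Thus $h\le nt-h_1$, and likewise $h\le nt-h_2$. Adding these to (6) gives $3h\le(3n-1)t$. Hence

$$\beta(D,G_o)\ge N-k-n+\tfrac13=n-1+k+\tfrac13\ge\beta(D^*)+\tfrac13.$$

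### C. Completing the proof

The second construction proves necessity in part 2.

For part 1, suppose that $\Pi$ is contained in neither $\{\{1,3\}\}$ nor $\{\{2,3\}\}$. If $\Pi$ contains $\{1,2\}$, the first construction violates the identity. Otherwise $\Pi$ contains both $\{1,3\}$ and $\{2,3\}$, and the second construction, with two cycles of length two, violates it. ∎

## References

[1] Y. Birk and T. Kol, "Informed-source coding-on-demand (ISCOD) over broadcast channels," in *Proc. IEEE INFOCOM*, 1998.

[2] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, "Index coding with side information," *IEEE Trans. Inf. Theory*, vol. 57, no. 3, 2011.

[3] L. Ong, C. K. Ho, and F. Lim, "The single-uniprior index-coding problem: The single-sender case and the multi-sender extension," arXiv:1412.1520.

[4] C. Thapa, L. Ong, and S. J. Johnson, "Graph-theoretic approaches to two-sender index coding," arXiv:1609.08878.

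[5] Y. Liu, P. Sadeghi, F. Arbabjolfaei, and Y.-H. Kim, "Capacity theorems for distributed index coding," arXiv:1801.09063.

[6] C. Thapa, L. Ong, S. J. Johnson, and M. Li, "Structural characteristics of two-sender index coding," arXiv:1711.08150.

[7] C. Arunachala, V. Aggarwal, and B. S. Rajan, "On the optimal broadcast rate of the two-sender unicast index coding problem with fully-participated interactions," *IEEE Trans. Commun.*, vol. 67, no. 12, pp. 8612–8623, 2019; arXiv:1809.08116.

[8] C. Arunachala, V. Aggarwal, and B. S. Rajan, "Optimal linear broadcast rates of the two-sender unicast index coding problem with fully-participated interactions," arXiv:1808.09775.

[9] C. Arunachala and B. S. Rajan, "Optimal scalar linear codes for some classes of the two-sender groupcast index coding problem," arXiv:1804.03823.

[10] J.-W. Kim and J.-S. No, "Linear index coding with multiple senders and extension to a cellular network," arXiv:1901.07136.

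[11] M. Effros, S. El Rouayheb, and M. Langberg, "An equivalence between network coding and index coding," arXiv:1211.6660.

[12] M. Tahmasbi, A. Shahrasbi, and A. Gohari, "Critical graphs in index coding," arXiv:1312.0132.

[13] F. Arbabjolfaei and Y.-H. Kim, "Generalized lexicographic products and the index coding capacity," arXiv:1608.03689.

[14] N. Alon, A. Hassidim, E. Lubetzky, U. Stav, and A. Weinstein, "Broadcasting with side information," in *Proc. IEEE FOCS*, 2008.

[15] A. Mazumdar, "On a duality between recoverable distributed storage and index coding," in *Proc. IEEE ISIT*, 2014.

[16] A. Blasiak, R. Kleinberg, and E. Lubetzky, "Lexicographic products and the power of non-linear network coding," in *Proc. IEEE FOCS*, 2011.

[17] H. Maleki, V. R. Cadambe, and S. A. Jafar, "Index coding: An interference alignment perspective," arXiv:1205.1483.
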